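# Hardness of Abstraction Selection for Output Range Analysis of Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far an efficient procedure can shrink a ReLU network by sound abstraction without losing its output range. Prabhakar and Rahimi Afzal merge neurons into an interval neural network (INN) and leave open which neurons should be merged. We show that, for every $\epsilon>0$, it is $\Sigma_2^p$-hard to distinguish networks whose $N$ hidden neurons can be merged into $N^\epsilon$ nodes with no loss from networks on which every partition that removes $N^\epsilon$ neurons yields only a trivial bound. This gap is essentially optimal. Allowing arbitrary sound INNs does not remove the difficulty: the gap from $N^\epsilon$ to $(1/2-\epsilon)N$ remains hard, and so does the gap from two neurons to $N^{1-\epsilon}$. Unless the polynomial hierarchy collapses, these limits apply even to procedures that solve mixed integer linear programs at no cost.

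## 1 Introduction

Certifying a system with a neural network controller requires bounds on the values that the network can output on a given set of inputs. Computing these bounds exactly is NP-hard [1], and complete methods take time exponential in the number of neurons in the worst case. Abstraction addresses this cost by replacing the network with a smaller one that exhibits all of its behaviors.

Prabhakar and Rahimi Afzal [2] partition each hidden layer and replace every block by one node with interval weights. They compute the range of the resulting interval neural network (INN) by mixed integer linear programming (MILP). In their experiments, partitions of equal size give upper bounds that differ by a factor of two, and they propose the design of partitioning strategies as the next problem.

In this paper, we determine what such a strategy can guarantee in the worst case. NP-hardness would not settle the question, because a strategy can call an MILP solver, inspect spurious counterexamples and try again. We prove hardness for $\Sigma_2^p$, the second level of the polynomial hierarchy, which also covers strategies of this kind. For networks with two hidden layers and $N$ hidden neurons, it is $\Sigma_2^p$-hard to tell apart the two cases in each row below.

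| | The exact range is given by | Only a trivial bound is given by |
|---|---|---|
| Theorem 1 | some partition with at most $N^\epsilon$ blocks | every partition with at most $N-N^\epsilon$ blocks |
| Theorem 2 | some partition with at most $N^\epsilon$ blocks | every sound INN with at most $(1/2-\epsilon)N$ hidden nodes |
| Theorem 3 | some sound INN with 2 hidden nodes | every sound INN with at most $N^{1-\epsilon}$ hidden nodes |

The first row says more than that the best partition is hard to approximate. Even when almost all neurons can be removed, it is hard to remove a vanishing fraction of them. The other two rows limit future constructions as well, since the INN may have any depth and any weights.

The main idea behind the first row is to let the network detect that it has been abstracted. Merging two neurons lets a signal sent to one of them leave along the edges of the other. We wire the neurons along graphs of polynomials, so that any $N^\epsilon$ merges leak a signal to a constant fraction of the next layer, while a very coarse partition can still protect any chosen small part of that layer. The network reports a spurious output unless the protected part encodes a solution of a $\Sigma_2^p$ problem. For the other two rows, we encode the same test in input directions that a narrow INN cannot observe.

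**Related work.** Sotoudeh and Thakur [3] extend the construction of [2] to other weight domains. Elboher et al. [4] and Manino et al. [5] merge neurons by related rules and choose the blocks heuristically. The latter describe the best partition as infeasible to compute in practice. Ladner and Althoff [6] construct reductions that are sound relative to one input set. We know of no earlier hardness theorem for the best partition or the smallest sound INN. For finite-state systems, finding a coarsest refinement is NP-hard [7]. For networks, Lee [8] proves NP-hardness of minimizing the neuron count under an $L^p$ tolerance, and Myrisiotis [9] proves $\Sigma_2^p$-completeness of uniform approximation from a prescribed multiset of parameters. Neither concerns sound abstraction.

The closest technique is the use of dispersers for $\Sigma_2^p$-inapproximability, due to Umans [10] and sharpened by Ta-Shma, Umans and Zuckerman [11]. Lemmas 1 and 2 adapt that method, and we claim no novelty for them. We also use the polynomial designs of Nisan and Wigderson [12] and two standard arguments from discrepancy theory [13, 14].

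## 2 Interval Neural Networks and Abstraction Selection

**Preliminaries.** Let $\sigma(a)=\max(0,a)$. For a real vector $w$, let $\bar w$ be obtained by rounding each coordinate to the nearer of $0$ and $1$, with ties going to $1$. We write $\mathbf 1$ for the all-ones vector. Throughout, $\epsilon\in(0,1/2)$ is a fixed rational number.

**Definition 1 (INN [2]).** An INN is a layered network with an interval of weights on each edge and an interval of biases at each non-input node. An execution chooses a number from every interval and evaluates the resulting network, applying $\sigma$ at every non-input node. The set of resulting input/output pairs of an INN $T$ is $[\![T]\!]$. A neural network is an INN whose intervals are points.

All our networks have one output. The *size* of an INN is its number of hidden nodes. An INN $\hat T$ is *sound* for $T$ if $[\![T]\!]\subseteq[\![\hat T]\!]$.

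**Definition 2 (Quotient [2]).** Let $P$ partition each hidden layer of a neural network $T$, leaving input and output nodes as singletons. The INN $T/P$ has one node for each block. The edge from $B$ to $B'$ carries the interval $[\,|B|w_{\min},\,|B|w_{\max}]$, where $w_{\min}$ and $w_{\max}$ are the extreme weights of $T$ from $B$ to $B'$. The bias interval of a block is the convex hull of its biases.

We use two results of [2]. First, $T/P$ is sound for $T$ (Theorem 1 there). Second, on a bounded set of nonnegative inputs, the executions of an INN are described by an MILP with one binary variable for each non-input node (Theorem 2 there).

An *instance* is a rational neural network $T$ together with a box $I$ of nonnegative inputs. A sound INN is *exact* if it has the same set of outputs on $I$ as $T$. It is *conclusive* if all its outputs on $I$ are less than $1$. We apply these terms, and the term size, to a partition $P$ through $T/P$. By the MILP encoding, conclusiveness is in coNP.

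**Problem 1 (Abstraction selection).** Given an instance $(T,I)$, find a conclusive partition, or more generally a conclusive sound INN, of small size.

We call an instance *simple* if $T$ has two hidden layers, takes values in $[0,1]$ everywhere, and is zero on $I$. On a simple instance, an exact abstraction reports the range $\{0\}$, while an inconclusive one does not improve on the trivial upper bound $1$. Scaling the weights and bias of the output node turns this difference into any prescribed additive error.

## 3 Our Approach

We reduce from the truth of sentences
$$\Psi:\qquad \exists y\in\{0,1\}^\nu\ \forall z\in\{0,1\}^\nu\ \ \psi(y,z)=1,$$
where $\psi$ is a Boolean circuit with at most $\nu$ gates. This problem is $\Sigma_2^p$-complete [15], and by padding we may assume that $\nu$ is large. Two cases are *$\Sigma_2^p$-hard to distinguish* if a polynomial-time map sends true sentences to the first case and false sentences to the second.

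Section 3.1 gives the ingredients common to all three reductions. Section 3.2 treats partitions, and Section 3.3 treats arbitrary INNs. All proofs are in the supplementary material.

### 3.1 Encoding a sentence in a network

The first step turns $\Psi$ into a question about hitting sets. Consider a circuit whose inputs are the indicator vector of a set $Z$ and some auxiliary bits. We say that $Z$ is *accepted* if the circuit outputs $1$ for some choice of the auxiliary bits.

**Lemma 1.** There is an absolute integer constant $A\ge2$ such that the following holds for all fixed $\gamma,\eta\in(0,1)$. From $\Psi$, with $\nu$ sufficiently large, one can compute in polynomial time a power of two $q\ge\nu$ and a circuit $C$ with at most $q^A$ inputs and gates, reading subsets of a set $J$ of size $q^2$, such that:

- (a) the empty set is not accepted;
- (b) if $\Psi$ is true, some $H\subseteq J$ with $|H|+1\le q^\eta$ meets every accepted set;
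- (c) if $\Psi$ is false, every $Z\subseteq J$ with $|Z|\ge\gamma q^2$ is accepted.

A network does not have to evaluate $C$. It can receive a proposed value for every wire as input and penalize inconsistencies.

**Proposition 1.** Given a circuit of fan-in at most two with $g$ inputs and gates, one can construct in polynomial time a function $\Pi:\mathbb R^g\to[0,\infty)$ that is a linear combination of $O(g)$ first-layer ReLU nodes and has the following properties. If $w$ lists the wire values of an accepting computation, then $\Pi(w)=0$. If $\Pi(w)<1$, then $\bar w$ is such a list and $\|w-\bar w\|_1\le\Pi(w)$.

### 3.2 Choosing a partition

Consider two nodes $p_1=\sigma(x_1)$ and $p_2=\sigma(x_2)$, followed by a node that reads $p_1$ with weight $1$ and $p_2$ with weight $0$. On input $(0,1)$, this node receives $0$. After $p_1$ and $p_2$ are merged, it may receive any value in $[0,2]$. A network that also knows $x_1=0$ can therefore detect the merge. Our first theorem comes from running many such tests at once.

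**Theorem 1.** For simple instances of size $N$ in which $I$ is the unit cube, it is $\Sigma_2^p$-hard to distinguish the following cases:

- some partition of size at most $N^\epsilon$ is exact;
- no partition of size at most $N-N^\epsilon$ is conclusive.

Let $c=\lceil2(A+1)/\epsilon\rceil$, and apply Lemma 1 with $\gamma=1/(16c)$ and $\eta=\epsilon/2$. Identify $J$ with $\mathbb F_q^2$. Let $F$ be the set of graphs of polynomials of degree less than $c$ over $\mathbb F_q$, and put $n=|F|=q^c$. Each member of $F$ has $q$ points, and two distinct members share fewer than $c$ points.

**Definition 3 (The network $T_1$).** The inputs are a variable $x_s$ for each $s\in F$ and a vector $w$ of wire variables for $C$. For $j\in J$, the coordinate $w_j$ represents the statement $j\in Z$. Write $X_j=\sum_{s\ni j}x_s$. The first layer consists of the nodes of the penalty $\Pi$ for $C$ and the nodes
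$$p_s=\sigma(x_s),\qquad a_j=\sigma(w_j),\qquad g_j=\sigma\big(X_j-n(1-w_j)\big).$$
The second layer consists of
$$\kappa_j=\sigma\Big(a_j-\sum_{s\ni j}p_s\Big),\qquad \pi=\sigma\Big(\Pi(w)+\sum_{j\in J}g_j\Big).$$
The output is $\sigma\big(1-2\sum_j\kappa_j-4n^2\pi\big)$.

To obtain output $1$, an input must present an accepted set $Z$. For each $j\in Z$, the node $g_j$ requires that no signal enter the nodes $p_s$ with $s\ni j$, while $\kappa_j$ requires that a signal leave them. This is impossible in $T_1$, but it can happen in a quotient. The next two propositions describe when.

**Proposition 2.** Suppose that $H\subseteq J$ meets every accepted set. Let $P_H$ merge $p_s$ with $p_{s'}$ exactly when $s\cap H=s'\cap H$, and merge nothing else. Then $T_1/P_H$ outputs only $0$ on the unit cube, and the nodes $p_s$ form at most $(|H|+1)^c$ blocks.

**Proposition 3.** Suppose that $\Psi$ is false and that at most $n-2q$ blocks of $P$ contain a node $p_s$. Then $T_1/P$ has output $1$ on some input in the unit cube.

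The proof of Proposition 3 uses only two properties of the quotient: it is sound, and it does not change when two nodes of a block exchange their incoming weights. The abstractions of [3] have both properties. Theorem 1 therefore also holds for their octagon and polyhedral versions, which are at least as precise as intervals.

### 3.3 Choosing an arbitrary interval neural network

One might hope to avoid Theorem 1 by building the INN in some other way. The next theorem shows that a procedure free to return any sound INN still cannot compete with the best partition.

**Theorem 2.** For simple instances of size $N$ in which $I$ is the unit cube, it is $\Sigma_2^p$-hard to distinguish the following cases:

- some partition of size at most $N^\epsilon$ is exact;
- no sound INN of size at most $(1/2-\epsilon)N$ is conclusive.

If the procedure has to compete with the best INN, the problem is hard even when the optimum is constant.

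**Theorem 3.** For simple instances of size $N$, it is $\Sigma_2^p$-hard to distinguish the following cases:

- some sound INN of size $2$ is exact;
- no sound INN of size at most $N^{1-\epsilon}$ is conclusive.

In both theorems, the second case rests on the following property of the first layer.

**Proposition 4.** Let $T$ be a neural network with inputs $(x,w)$, where $x\in\mathbb R^n$. Let $\hat T$ be sound for $T$ and have $m$ nodes in its first non-input layer. There is a subspace $U\subseteq\mathbb R^n$ of codimension at most $2m$ with the following property. Whenever $k\in U$ and both $(x,w)$ and $(x+k,w)$ are nonnegative, $T(x+k,w)$ is an output of $\hat T$ on $(x,w)$.

We need $n$ to be close to the size of the whole network, so we compose $C$ with itself. Let $t=\lceil(A+1)/\epsilon\rceil$, and apply Lemma 1 with $\gamma=\epsilon/(5t)$ and $\eta=\epsilon/2$. Take the complete tree of depth $t$ in which the children of each internal vertex are indexed by $J$.

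Every non-root vertex $v$ has a flag variable $o_v$. Every internal vertex $v$ has a circuit $C_v$ that accepts if $o_v=0$, or if $C$ outputs $1$ on the set of flagged children of $v$. The root has only the second option. These circuits share the flags, and all their other wires are private. Let $w$ collect all the wire variables, and let $\Pi_v$ be the penalty of $C_v$.

**Lemma 2.** The tree has the following properties.

- (a) If $\Pi_v(w)<1$ for every internal vertex $v$, then some leaf $u$ has $\bar o_u=1$.
- (b) If $\Psi$ is true, there is a set $V^*$ of at most $q^{\eta t}$ vertices such that, whenever $\Pi_v(w)<1$ for every internal $v\in V^*$, some leaf $u\in V^*$ has $\bar o_u=1$.
- (c) If $\Psi$ is false and $S$ contains more than an $\epsilon/5$ fraction of the leaves, there is a Boolean $w$ whose flagged leaves are exactly $S$ and for which every $\Pi_v(w)$ is zero.

The two networks differ in how they tie the leaf flags to the remaining inputs. In both, each internal vertex $v$ has its own first-layer nodes for $\Pi_v$ and a second-layer node $\pi_v=\sigma(\Pi_v(w))$.

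**Definition 4 (The network $T_2$).** Let $R=q^{A+1}$. Each leaf $v$ has inputs $x_{v,1},\dots,x_{v,R}$ and uses $R+1$ first-layer nodes and one second-layer node to compute
$$\pi_v=\sigma\Big(2\sigma(o_v)-2\sum_{i=1}^R\sigma(x_{v,i}-1)\Big).$$
The output is $\sigma(1-\sum_v\pi_v)$, where the sum is over all vertices. The box $I$ is the unit cube.

**Definition 5 (The network $T_3$).** Let $K=\lceil q^{\eta t}\rceil$ and $\delta=3^{-K}/6$. Each leaf $v$ has one input $x_v$. It uses three first-layer nodes and two second-layer nodes to compute
$$\pi_v=\sigma(e_v-\delta)+\sigma(-e_v-\delta),\qquad e_v=\sigma(x_v-2)+\sigma(2-x_v)-\sigma(o_v).$$
The output is $\sigma(1-\delta^{-1}\sum_v\pi_v)$. The box $I$ is given by $|x_v-2|\le\delta$ for all leaves $v$ and $0\le w\le\mathbf 1$.

A positive output of $T_3$ forces $x-2\cdot\mathbf 1$ to be very close to a vector with entries in $\{-1,0,1\}$. One linear form with powers of three as coefficients can then test all the leaves of $V^*$ at once. This is why two nodes suffice.

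## 4 Consequences for Implementation

A *strategy* is a deterministic polynomial-time algorithm with an NP oracle. In particular, it may solve any MILP of polynomial size, including one for the original network. This covers greedy merging and counterexample-guided refinement with polynomially many rounds.

**Corollary 1.** Deciding whether a conclusive partition of at most a given size exists is $\Sigma_2^p$-complete. Unless $\mathrm P^{\mathrm{NP}}=\Sigma_2^p$, no strategy has any of the following guarantees:

1. it returns a conclusive partition of size at most $N-N^\epsilon$ whenever one of size at most $N^\epsilon$ exists;
2. it always returns a sound INN, which is conclusive and has size at most $(1/2-\epsilon)N$ whenever a conclusive partition of size at most $N^\epsilon$ exists;
3. it always returns a sound INN, which is conclusive and has size at most $N^{1-\epsilon}$ whenever a conclusive sound INN of size $2$ exists.

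Exhaustive search shows that both ends of the gap in Theorem 1 are essentially optimal.

**Proposition 5.** Consider an instance of size $N$ and bit length $\ell$. With an NP oracle, the existence of a conclusive partition of size at most $N-r$ can be decided in time $N^{2r}\ell^{O(1)}$. The existence of one of size at most $m$ can be decided in time $2^{O(m)}\ell^{O(1)}$.

Hence neither occurrence of $N^\epsilon$ in Theorem 1 can be replaced by $N^{o(1)}$, unless every $\Sigma_2^p$ problem can be solved in time $2^{\ell^{o(1)}}$ with an NP oracle.

## 5 Conclusions

We have shown that selecting an abstraction is harder than verifying the original network, unless the polynomial hierarchy collapses. In the worst case, a partitioning strategy cannot remove $N^\epsilon$ neurons even when all but $N^\epsilon$ can be removed without loss. No other efficient construction of sound INNs can guarantee a reduction by a constant factor greater than two on such instances.

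These are worst-case results, and the input dimension of our networks grows with $N$. They do not exclude good strategies for trained controllers with few inputs. Theorems 2 and 3 use soundness outside the queried box, as provided by [2], and so do not apply to local reductions such as [6]. We leave open whether the constant $1/2$ in Theorem 2 can be raised to $1$.

## 6 Supplementary material

All estimates hold for sufficiently large $\nu$, and hence sufficiently large $q$, with $\epsilon$ fixed.

**Proof of Lemma 1.** We use the following case of the extractor theorem of [16]. For $4b\le\ell$, there is a map
$$E:\{0,1\}^\ell\times\{0,1\}^d\to\{0,1\}^{2b},\qquad d=O(\log\ell+\log(2/\gamma)),$$
computable in time polynomial in $\ell$ and $\log(2/\gamma)$, with this property: if $u$ is uniform on a set of at least $2^{4b}$ strings and $r$ is an independent uniform seed, then $E(u,r)$ is within statistical distance $\gamma/2$ of uniform. The implied constants are absolute.

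Take $\ell=\nu+1$. There are at most $\nu^{A_0}$ seeds, for an absolute constant $A_0$. Set
$$b=\lceil(A_0+2)\eta^{-1}\log_2\nu\rceil,\qquad q=2^b,\qquad J=\{0,1\}^{2b}.$$
Encode each string $u$ of length at most $\nu$ injectively as $u10\cdots0\in\{0,1\}^{\nu+1}$. Let $\Gamma(u)$ be the set of values of $E$ on this encoding, over all seeds.

If $|Z|\ge\gamma q^2$, then fewer than $q^4$ strings $u$ satisfy $\Gamma(u)\cap Z=\emptyset$. Otherwise the uniform distribution on these strings would give an output that never lies in $Z$, and so has distance at least $\gamma$ from uniform.

For $y\in\{0,1\}^\nu$, let $H_y$ be the union of $\Gamma(u)$ over the nonempty prefixes $u$ of $y$. Then $|H_y|+1\le\nu^{A_0+1}+1\le q^\eta$.

The circuit lists the strings $y$ with $H_y\cap Z=\emptyset$ by extending prefixes, as in [17]. It starts with the list $L_0$ containing the empty string. For $i=1,\dots,\nu$, it forms $L_i$ from those one-bit extensions $u$ of members of $L_{i-1}$ that satisfy $\Gamma(u)\cap Z=\emptyset$. It rejects if $Z$ is empty or if some list has more than $q^4$ members. Otherwise it accepts exactly when the auxiliary bits supply, for every $y\in L_\nu$, a string $z$ with $\psi(y,z)=0$. Since $\nu\le q$, the circuit has size $q^{O(1)}$ with an absolute exponent.

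Part (a) is immediate. For (b), let $y$ witness $\Psi$ and take $H=H_y$. If $Z$ misses $H$, then either the circuit rejects early, or $y\in L_\nu$ and no suitable $z$ exists. For (c), the count above shows that no list is too long, and every $y$ has a suitable $z$ because $\Psi$ is false. ∎

**Proof of Proposition 1.** For real $a$, checking the four linear pieces gives
$$|a-\bar a|=\sigma(-a)+\sigma(a)-\sigma(2a-1)+\sigma(2a-2).$$
Express the correctness of all gates, and acceptance, by $O(g)$ clauses, each on distinct variables. Give a positive literal the value $w_i$ and a negative literal the value $1-w_i$. Define
$$\Pi(w)=\|w-\bar w\|_1+\sum_{\text{clauses }Q}\sigma\big(1-\text{sum of the literal values in }Q\big).$$
This vanishes on accepting computations and is always at least $\|w-\bar w\|_1$. If $\bar w$ falsifies a clause, the literal values of that clause sum to at most $\|w-\bar w\|_1$, so $\Pi(w)\ge1$. ∎

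**Proof of Proposition 2.** Order the points of $H$, and describe a trace $s\cap H$ by its first $\min(c,|s\cap H|)$ points. This determines the trace, because any $c$ points of $s$ determine $s$. There are therefore at most $(|H|+1)^c$ traces.

Suppose that an execution of $T_1/P_H$ on an input in the unit cube has positive output. The nodes $a_j$, $g_j$ and $\pi$ take their concrete values, since they do not depend on merged nodes. Hence $\Pi(w)\le\pi<1/(4n^2)$. By Proposition 1, $\bar w$ presents an accepted set $Z$. Choose $j\in Z\cap H$. Then
$$1-w_j\le\Pi(w),\qquad X_j\le g_j+n(1-w_j)\le n\pi .$$

Consider a block $B$ of nodes $p_s$. Since $j\in H$, either all of its graphs contain $j$ or none does. Its weight into $\kappa_j$ is exactly $-|B|$ in the first case and $0$ in the second. Its value is at most $\sum_{p_s\in B}x_s$. Using $|B|\le n$, we obtain
$$\kappa_j\ge w_j-nX_j\ge1-(1+n^2)\pi>\tfrac12 .$$
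The output is then zero, a contradiction. ∎

**Proof of Proposition 3.** A block containing $k\ge1$ of the nodes $p_s$ contains at least $(k-1)/2$ disjoint pairs of them. So there are at least $q$ disjoint pairs in total, each inside a block. Select $h=\lfloor q/(4c)\rfloor$ of them, indexed by $(s_1,s_1'),\dots,(s_h,s_h')$, and put
$$Z=\bigcup_i s_i\ \setminus\ \bigcup_i s_i'.$$
Each $s_i$ has at least $q-2hc\ge q/2$ points that lie on none of the other $2h-1$ graphs. Thus $|Z|\ge hq/2\ge q^2/(16c)$. By Lemma 1(c), there is an accepting computation $w$ for $Z$. Let $x$ be the indicator vector of $\{s_1',\dots,s_h'\}$.

Let $T'$ be obtained from $T_1$ by exchanging the incoming weights of $p_{s_i}$ and $p_{s_i'}$ for every $i$. These exchanges take place inside blocks, so $T'/P=T_1/P$.

Evaluate $T'$ on $(x,w)$. For $j\in Z$ we have $X_j=0$, and for $j\notin Z$ we have $w_j=0$ and $X_j\le n$. Hence every $g_j$ vanishes, and $\pi=0$. All the nodes $p_{s_i}$ have value $1$, so $\kappa_j=0$ for $j\in Z$. For $j\notin Z$ we have $a_j=0$, and again $\kappa_j=0$. Thus $T'(x,w)=1$. Since $T'/P$ is sound for $T'$, the value $1$ is an output of $T_1/P$ on $(x,w)$. ∎

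**Proof of Theorem 1.** The network $T_1$ can be built in polynomial time because $c$ is constant. It takes values in $[0,1]$. By Lemma 1(a), Proposition 2 applies with $H=J$, for which nothing is merged. So $T_1$ vanishes on the unit cube, and the instance is simple.

Write $N=n+N_0$. Then $N_0=O(q^A)$, so
$$N_0+2q\le q^{A+1}\le n^{\epsilon/2}.$$

If $\Psi$ is true, take $H$ from Lemma 1(b). By Proposition 2, $P_H$ is exact, and its size is at most $N_0+q^{\eta c}\le2n^{\epsilon/2}\le N^\epsilon$.

If $\Psi$ is false, a partition of size at most $N-N^\epsilon$ has at most $n+N_0-N^\epsilon\le n-2q$ hidden blocks. By Proposition 3, it is not conclusive. ∎

**Proof of Proposition 4.** Consider a first-layer node of $\hat T$ with lower and upper weight vectors $l,u$ and bias interval $[b^l,b^u]$. On a nonnegative input $v$, its possible values form the interval
$$[\sigma(l\cdot v+b^l),\ \sigma(u\cdot v+b^u)].$$
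Different nodes choose their values independently. Let $U$ be the orthogonal complement of the $x$-parts of the $2m$ vectors $l,u$.

For $k\in U$, the nonnegative inputs $(x,w)$ and $(x+k,w)$ give the same set of first-layer valuations, and therefore the same set of outputs. By soundness, this set contains $T(x+k,w)$. ∎

**Proof of Lemma 2.** Let $H\subseteq J$ meet every accepted set. Let $V_H$ consist of the vertices reached from the root using only children indexed by $H$. Then $|V_H|\le(|H|+1)^t$.

Suppose that $\Pi_v(w)<1$ for all internal $v\in V_H$. By Proposition 1, $\bar w$ gives an accepting computation of each corresponding $C_v$. Hence the root has a flagged child in $V_H$, and so does every flagged internal vertex of $V_H$. Following such children leads to a flagged leaf in $V_H$. Taking $H=J$ proves (a), and taking $H$ from Lemma 1(b) proves (b).

For (c), call a leaf *heavy* if it lies in $S$. Call an internal vertex heavy if at least $\gamma q^2$ of its children are heavy. By induction on $i$, at most an $i\gamma$ fraction of the leaves below a non-heavy vertex of height $i$ lie in $S$. Indeed, its heavy children contribute at most $\gamma$, and the other children contribute at most $(i-1)\gamma$. Since $t\gamma=\epsilon/5$, the root is heavy.

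Flag exactly the heavy vertices. At a heavy internal vertex, Lemma 1(c) supplies accepting auxiliary bits. At any other internal vertex, $C_v$ accepts because $o_v=0$. The circuits share only their flags, so these computations combine into one vector $w$. ∎

**Proof of Theorem 2.** The network $T_2$ can be built in polynomial time and takes values in $[0,1]$. The number of inputs $x_{v,i}$ is $n=Rq^{2t}$, and
$$n\le N\le n+O(q^{2t+A})=(1+O(1/q))\,n .$$
On the unit cube all the nodes $\sigma(x_{v,i}-1)$ vanish, so a leaf with $\bar o_v=1$ has $\pi_v=2o_v\ge1$. By Lemma 2(a), some vertex therefore has $\pi_v\ge1$. Hence the instance is simple.

Suppose that $\Psi$ is true. Keep as singletons the nodes that belong to vertices of $V^*$. Merge all other first-layer nodes into one block, and all other second-layer nodes into another.

The nodes $\pi_v$ with $v\in V^*$ keep their concrete values, because their weights from the merged block are zero. By Lemma 2(b), one of them is at least $1$ on each input in the unit cube. The merged second-layer node has a nonnegative value and a negative weight into the output. The output is thus $0$, and the partition is exact. Each vertex has at most $2R$ nodes, and $R\le q^{\epsilon t}$, so the size is at most
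$$2Rq^{\eta t}+2\le2q^{3\epsilon t/2}+2\le q^{2\epsilon t}\le N^\epsilon .$$

Suppose that $\Psi$ is false, and let $\hat T$ be a sound INN of size at most $(1/2-\epsilon)N$. The subspace $U$ of Proposition 4 has dimension at least $n-(1-2\epsilon)N\ge\epsilon n$.

As in [13], take a vertex $k$ of the polytope $U\cap[-1,1]^n$. At least $\dim U$ of its defining inequalities are tight, so at least $\epsilon n$ coordinates of $k$ equal $\pm1$. Replacing $k$ by $-k$ if necessary, at least $\epsilon n/2$ coordinates equal $1$. The set $S$ of leaves having such a coordinate contains at least an $\epsilon/2$ fraction of all leaves.

Take $w$ from Lemma 2(c). On the input $(\mathbf 1+k,w)$ every $\pi_v$ vanishes, so $T_2(\mathbf 1+k,w)=1$. This input is nonnegative. By Proposition 4, $\hat T$ has output $1$ on $(\mathbf 1,w)\in I$. ∎

**Proof of Theorem 3.** Now let $n=q^{2t}$ be the number of leaves. The network $T_3$ takes values in $[0,1]$, and
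$$N\le nq^{A+1}\le n^{1+\epsilon/2},\qquad K=\lceil n^{\epsilon/4}\rceil .$$
Its weights have $O(K)$ bits, so it can be built in polynomial time.

Let $(x,w)$ be any real input with $T_3(x,w)>0$. Then every $\pi_v$ is less than $\delta$. For a leaf $v$, this gives $|e_v|<2\delta$, and Proposition 1 applied to its parent gives $|\sigma(o_v)-\bar o_v|<\delta$. Hence there is $\zeta\in\{-1,0,1\}^n$ such that
$$|\zeta_v|=\bar o_v\quad\text{and}\quad|x_v-2-\zeta_v|<3\delta\qquad\text{for every leaf }v. \tag{1}$$
By Lemma 2(a), $\zeta\ne0$. Since $1-3\delta>\delta$, the input lies outside $I$. The instance is therefore simple.

Suppose that $\Psi$ is true. Let $v_1,\dots,v_r$, with $r\le K$, be the leaves in $V^*$, and define
$$\lambda(x)=\sum_{i=1}^r3^{i-1}(x_{v_i}-2).$$
Let $\hat T$ have the two hidden nodes $\sigma(\lambda(x)-\frac14)$ and $\sigma(-\lambda(x)-\frac14)$. Join each to the output by the weight interval $[0,2]$, and give the output bias $0$. The coefficients of $\lambda$ sum to less than $3^K/2$. So $|\lambda|\le1/12$ on $I$, and $\hat T$ outputs only $0$ there.

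To check soundness, note that $0$ is an output of $\hat T$ on every input. If $T_3(x,w)>0$, then Lemma 2(b) shows that some $\zeta_{v_i}$ is nonzero, so $\sum_i3^{i-1}\zeta_{v_i}$ is a nonzero integer. By (1),
$$|\lambda(x)|\ge1-3\delta\cdot3^K/2=\tfrac34 .$$
One hidden node then has value at least $1/2$. The outputs of $\hat T$ include all of $[0,1]$, and in particular $T_3(x,w)$. Thus $\hat T$ is sound and exact.

Suppose that $\Psi$ is false, and let $\hat T$ be a sound INN of size at most $N^{1-\epsilon}$. Its first non-input layer has $m\le n^{1-\epsilon/2}$ nodes. Take $U$ from Proposition 4.

We use the pigeonhole argument of [14]. Project $\{0,1\}^n$ orthogonally onto $U^\perp$. In an orthonormal basis of $U^\perp$, every coordinate of every image lies in $[-\sqrt n,\sqrt n]$. Cover this region by cubes of side $\delta/\sqrt n$, each of Euclidean diameter at most $\delta$. The number of cubes needed is at most
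$$(3n/\delta)^{2m}=2^{O(mK)}=2^{o(n)}.$$
Some cube therefore receives $2^{n-o(n)}$ points. A Hamming ball of radius $n/4$ has at most $2^{0.82n}$ points, so two of these points differ in more than $n/4$ coordinates. Let $\zeta$ be their difference, and let $k$ be the orthogonal projection of $\zeta$ onto $U$. Then $\|k-\zeta\|_\infty\le\|k-\zeta\|_2\le\delta$.

Apply Lemma 2(c) to the support of $\zeta$ to obtain $w$. On the input $(2\cdot\mathbf 1+k,w)$, every leaf has $|e_v|=\big||k_v|-|\zeta_v|\big|\le\delta$. Hence every $\pi_v$ vanishes, and $T_3$ outputs $1$. This input is nonnegative. By Proposition 4, $\hat T$ has output $1$ on $(2\cdot\mathbf 1,w)\in I$. ∎

**Proof of Corollary 1.** Membership in $\Sigma_2^p$ follows by guessing the partition, since conclusiveness is in coNP. Hardness follows from Theorem 1.

Given a strategy with one of the three guarantees, run it on the instance produced from $\Psi$ by the corresponding theorem. Accept if the result meets the size bound and is conclusive, which takes one further oracle call. In case 1, also check that the result is a partition. The guarantee gives acceptance when $\Psi$ is true, and the theorem gives rejection when $\Psi$ is false. Hence $\mathrm P^{\mathrm{NP}}=\Sigma_2^p$. ∎

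**Proof of Proposition 5.** We first show that if $P'$ refines $P$, then $[\![T/P']\!]\subseteq[\![T/P]\!]$. Fix an execution of $T/P'$ with chosen weights $\hat w_{BB'}$. Define a network $T''$ on the nodes of $T$ by putting weight $\hat w_{BB'}/|B|$ on every edge from $B$ to $B'$, and giving each node the bias chosen for its block. Each node of $T''$ then takes the value of its block, so $T''$ reproduces the output of the execution. Every interval of $T''/P$ is contained in the corresponding interval of $T/P$. Soundness of $T''/P$ for $T''$ now gives the inclusion.

A conclusive partition of size at most $N-r$ therefore has a conclusive refinement of size exactly $N-r$. Such a partition is generated by $r$ pairs of nodes. There are at most $N^{2r}$ candidates, and each is tested by one oracle call.

For the second claim, a partition of size at most $m$ can be checked by solving one linear program for each of the at most $2^{m+1}$ assignments to the binary variables of its MILP. The existence of a conclusive one is thus a single NP query, padded to length $2^{O(m)}\ell^{O(1)}$. ∎
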